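# Sensor Scheduling and Remote Estimation of a Laplace Source over an Additive Noise Channel with Unrestricted Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor that observes an i.i.d. unit Laplace source and pays a cost $c$ per transmission. It sends the sign of its observation noiselessly, together with an encoded message over a power-constrained additive noise channel. Earlier solutions use affine coding. We allow arbitrary encoders, decoders and noise distributions. Let $\gamma$ be the signal-to-noise ratio, and let $d$ be the least distortion with which an exponential variable can be sent in one channel use, time sharing allowed. With shared randomness, the threshold $\sqrt{c+d}$ is optimal among symmetric schedulers for every $c>0$. It is optimal among all schedulers if $c+d\ge\min\{1.1,\,3(1+\gamma)^{-2/3},\,300(1+\gamma)^{-1}\}$, and it always loses at most $O(\gamma^{-3/2})$ per step. Uniform noise shows that the orders $\gamma^{-1}$ and $\gamma^{-3/2}$ cannot be improved. Removing the shared randomness adds $O(\log T)$ to the total cost over $T$ steps. We also show that the affine codes previously reported to be optimal for matched gamma noise are never optimal.

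## I. Introduction

A battery-powered sensor that reports to a remote estimator must decide when to transmit and what to put on the channel. The two decisions interact. Silence carries information about the source, and the schedule determines the distribution that the encoder has to convey.

For a noiseless channel, Imer and Başar [3] found the best thresholds under a limit on the number of transmissions. Lipsa and Martins [4] and Nayyar *et al.* [5] proved joint optimality of threshold scheduling. Gao, Akyol and Başar [1] introduced additive channel noise. For a Laplace source and a matched gamma noise, they optimized over symmetric thresholds and asserted, on the basis of [2], that piecewise affine coding is optimal. The closest subsequent result is [6]. It proves threshold optimality for even log-concave sources, assuming piecewise affine coding and an ordering of the conditional means of the scheduling regions. Hard constraints, two channels and jamming are treated in [7]–[9]. In [8], the difficulty of the unrestricted coding problem is given as the reason for assuming affine codes.

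This paper removes the restriction on the codes for the Laplace source. It also removes the assumption on the noise and, under an explicit condition on $c$, the restriction on the scheduler. The problem then separates into a threshold and a coding problem that does not involve $c$ (Theorems 2 and 3). Some condition on $c$ is necessary, and ours has the best possible order in $\gamma$ (Theorem 4). Nonlinear codes matter even in the model of [1]: when $\gamma\ge1$, they at least halve the distortion of the affine code (Lemma 1).

## II. Problem Formulation

### A. System Model

We use the model of [1] over $t=1,\dots,T$. The source $\{X_t\}$ is i.i.d. with density $\frac\lambda2e^{-\lambda|x|}$. The sensor chooses $U_t\in\{0,1\}$.

If $U_t=1$, the encoder learns $X_t$ and chooses $Y_t\in\mathbb R$, and the decoder receives $Y_t+V_t$ and $S_t=\operatorname{sgn}X_t$. If $U_t=0$, both learn only that there was no transmission. The noise $\{V_t\}$ is i.i.d. and independent of the source. The decoder outputs $\hat X_t$.

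At each time we require $\mathbb E[Y_t^2\mid U_t=1]\le P$, where $P>0$. Equivalently,
$$\mathbb E[U_t(Y_t^2-P)]\le0. \tag{1}$$

### B. Decision Strategies

Each decision maker may use any measurable function of its present and past observations. All three may also use a shared random *seed*, independent of the source and the noise. The model of [1] has no seed. Our lower bounds apply to it directly, and Theorem 1 removes the seed from our constructions.

A *rule* is a deterministic scheduler, encoder and decoder for a single step. Its *silent set* is $\{x:U=0\}$.

### C. Assumptions on the Parameters

We take $\lambda=1$. For general $\lambda$, replace $c$ by $\lambda^2c$, then divide thresholds by $\lambda$ and costs by $\lambda^2$. The noise has an arbitrary distribution with variance $\sigma^2\in(0,\infty]$, and $\gamma:=P/\sigma^2$.

### D. Optimization Problem

Given $c>0$, minimize
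$$\mathbb E\sum_{t=1}^T\big[cU_t+(X_t-\hat X_t)^2\big]$$
subject to (1). Optimal costs are understood as infima. A scheduler is called optimal if the infimum over encoders and decoders, with that scheduler fixed, equals the optimal cost.

## III. Prior Work and the Coding Problem

Let $\xi$ be exponential with mean one. The zero-delay coding problem of [2], for this source, is
$$D(p):=\inf\big\{\mathbb E(\xi-h(g(\xi)+V))^2:\ \mathbb E\,g(\xi)^2\le p\big\}.$$
We have $D(0)=1$, and affine codes give $D(p)\le\sigma^2/(\sigma^2+p)$ when $\sigma^2<\infty$.

Let $\bar D$ be the greatest convex minorant of $D$. It is the least distortion obtainable by time sharing between two codes. Put
$$d:=\bar D(P),\qquad K:=c+d.$$

In [1], $V$ has the gamma distribution $\Gamma(k,\sqrt P)$, so $\gamma=1/k$. Lemma 3 and Theorem 3 of [1] assert that the encoder $\sqrt P(\xi-1)$ is optimal, with distortion $m:=k/(k+1)$. Theorem 4 of [1] then gives the threshold $\sqrt{c+m}$.

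Our first lemma shows that the assertion about the encoder is incorrect. None of our proofs relies on a result of [1] or [2].

**Lemma 1.** *Let $V\sim\Gamma(k,\sqrt P)$. For every $k>0$,*
$$D(P)\le m\Big(1-\frac{8k}{(k+1)^2(k+4)}\Big)<m.$$
*If $k\le1$, then $D(P)\le m/2$.*

*Proof.* Scale so that $P=1$, and use the reversed encoder $1-\xi$. Put $n=k+1$ and $Z=(V-k)-(\xi-1)$.

The error of the best affine estimate is $R=(k(\xi-1)+V-k)/n$, and $\mathbb ER^2=m$. The third and fourth cumulants of $\Gamma(k,1)$ are $2k$ and $6k$. Hence $\mathbb E[RZ^2]=4k/n$ and $\operatorname{Var}(Z^2)=2n(n+3)$. Adding the best multiple of $Z^2-n$ to the estimate lowers the distortion by $8k^2/(n^3(n+3))$. This is the first bound.

Now let $k\le1$. Given $V-\xi=z$, the variables $\xi$ and $V$ have the same variance, and $V$ has density proportional to $v^{k-1}e^{-2v}$ on $v>z_+$.

For $z<0$, which has probability $2^{-k}$, this variance is $k/4$. For $z>0$, the conditional hazard rate is at least $2$. Then $V$ is a $\frac12$-Lipschitz function of a unit exponential variable, so its variance is at most $1/4$.

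Using $2^k\le1+k$, we obtain
$$D(1)\le\tfrac14\big(1-(1-k)2^{-k}\big)\le m/2.\qquad\blacksquare$$

**Remark 1.** The matching condition of [2] holds in this example, so it is not sufficient for the optimality of affine codes. The argument in [2] considers only increasing decoders, which excludes the code above.

We next prove two estimates on how much the coding problem gains when part of the source is deleted. Let $-\mu\le0$ be a subgradient of $\bar D$ at $P$. Then
$$\Lambda:=d+\mu P=\inf_{p\ge0}\{D(p)+\mu p\}\le1.$$
As in [2], we minimize over the encoder pointwise. For a decoder $h$, define
$$\ell_h(x):=\inf_y\big\{\mathbb E(x-h(y+V))^2+\mu y^2\big\}.$$

Unless $\ell_h\equiv\infty$, the function $\ell_h(x)-x^2$ is a finite infimum of affine functions, and so it is concave. Countably many values of $y$ suffice for this infimum. By dominated convergence, integrals of $\ell_h(x)e^{-x}$ are therefore approached by encoders with finitely many values. In particular,
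$$\Lambda=\inf_h\int_0^\infty\ell_h(x)e^{-x}dx.$$
Define the saving from deleting the tail beyond $l$ by
$$\tau(l):=\Lambda-\inf_h\int_0^l\ell_h(x)e^{-x}dx\ \in[0,\Lambda].$$

**Lemma 2.** *For every $h$, $l\in[0,\infty)$ and $r\in[l,\infty]$,*
$$\int_{[0,\infty)\setminus[l,r]}\ell_h(x)e^{-x}dx\ \ge\ \Lambda-(1-e^{l-r})\tau(l).$$
*In particular, $\int_r^\infty\ell_h(x)e^{-x}dx\ge\Lambda e^{-r}$.*

*Proof.* Assume that $\ell_h$ is finite. Let $I_1$ and $I_2$ be the integrals over $[0,l]$ and $[r,\infty)$. Then $\Lambda-I_1\le\tau(l)$, which settles the case $r=\infty$.

For finite $r$, let $\psi(x)$ equal $x$ below $l$, equal $l$ on $[l,r]$, and equal $x-r+l$ above $r$. Since $\psi$ is 1-Lipschitz, $\ell_{\psi\circ h}(\psi(x))\le\ell_h(x)$. Hence $\Lambda\le I_1+e^{r-l}I_2$, and so
$$I_1+I_2\ge\Lambda-(1-e^{l-r})(\Lambda-I_1).$$
This proves the first claim. For the second, take $l=0$ and note that $\tau(0)=\Lambda$. ∎

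**Lemma 3.** *If $\gamma\ge1$, then $\Lambda\le4/(1+\gamma)$, and for all $l\ge0$,*
$$e^l\tau(l)-\Lambda\le\frac{300}{1+\gamma}\,(e^{2l/3}-1).$$

*Proof.* Put $s=\sigma\sqrt\mu$. Since $s^2\gamma=\mu P\le\Lambda\le1$, we have $s\le1$. Therefore
$$s^2\gamma\le\Lambda\le\inf_{p\ge0}\Big\{\frac{\sigma^2}{\sigma^2+p}+\mu p\Big\}=2s-s^2.$$
Thus $s\le2/(1+\gamma)$ and $\Lambda\le2s$. It remains to prove that $e^l\tau(l)-\Lambda\le150s(e^{2l/3}-1)$.

For $l\le9$, this follows from $\tau\le\Lambda$:
$$e^l\tau(l)-\Lambda\le2s(e^l-1)\le3e^3s(e^{2l/3}-1).$$

Let $l\ge9$. We may assume $\mathbb EV=0$, since the decoder can subtract the mean. Take a code $(g,h)$ for $[0,l]$, with $g$ finite-valued and $h$ clipped to $[0,l]$. We extend it to $[0,\infty)$ by reserving the large channel inputs for an affine code.

*Choice of the cut.* Fix $w>0$. Let $\pi$ be the measure $e^{-x}dx$ on $[0,l]$, and put
$$Z=g/w,\qquad B(u)=\pi(Z>u),\qquad\phi(u)=\int(Z-u)_+\,d\pi.$$
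We claim that some $u\in[0,3l]$ satisfies
$$3B(u)-\phi(u)\le\frac3{e^l-1}. \tag{2}$$
If $\phi(0)\ge3$, take $u=0$. Otherwise, since $\phi'=-B$ almost everywhere,
$$\int_0^{3l}e^{u/3}(3B-\phi)\,du=3\phi(0)-3e^l\phi(3l)<9.$$
The weight $e^{u/3}$ has integral $3(e^l-1)$, so (2) holds for some $u$.

*The new code.* Call $x$ *moved* if $x>l$, or if $x\le l$ and $Z(x)>u$. Encode a moved $x$ as $w(u+2+x/l)$, and keep $g(x)$ otherwise. Decode an output $z$ as $h(z)$ if $z\le w(u+1)$, and as $l(z/w-u-2)_+$ otherwise.

*Distortion.* If $x$ is not moved and $z\le w(u+1)$, the error is unchanged. In each of the other three cases, the error is at most $l|V|/w$:

- If $x$ is not moved and $z>w(u+1)$, then $V>w$. Both $x$ and its estimate lie in $[0,lV/w]$.
- If $x$ is moved and $z>w(u+1)$, the estimate is $(x+lV/w)_+$.
- If $x$ is moved and $z\le w(u+1)$, then $-V\ge w(1+x/l)$. The error is at most $x+l\le l|V|/w$.

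The distortion therefore increases by at most $l^2\sigma^2/w^2$.

*Power.* We use $(u+3)^2-Z^2\le2(u+3)(u+3-Z)$ and (2). The moved points of $[0,l]$ add power at most
$$2w^2(u+3)\big(3B(u)-\phi(u)\big)\le\frac{18w^2(l+1)}{e^l-1}.$$
The tail adds
$$w^2e^{-l}\,\mathbb E(u+3+\xi/l)^2\le w^2e^{-l}(3l+3.2)^2.$$
For $l\ge9$, the sum of these is at most $w^2e^{-l}(3l+7)^2$.

Taking the infimum over the original code gives
$$\tau(l)\le l^2\sigma^2/w^2+\mu w^2e^{-l}(3l+7)^2.$$
Taking the infimum over $w$ gives $\tau(l)\le s(6l^2+14l)e^{-l/2}$.

Finally, $l^2e^{-l/6}\le144e^{-2}$ and $le^{-l/6}\le6/e$. Hence, for $l\ge9$,
$$e^l\tau(l)\le148se^{2l/3}\le150s(e^{2l/3}-1).\qquad\blacksquare$$

## IV. Main Results

We first reduce the problem to one stage. The *excess power* of a rule is $\mathbb E[U(Y^2-P)]$. Let $J^*$ be the infimum of the mean one-step cost over mixtures of two rules whose mean excess power is nonpositive.

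**Theorem 1.** *The optimal cost over $T$ steps is $TJ^*$. Without a seed, it lies between $TJ^*$ and $TJ^*+(c+2)(\lceil\log_2T\rceil+1)$.*

*Proof.* Fix a feasible strategy of finite cost and a time $t$. Condition on the seed and on $(X_{1:t-1},V_{1:t-1})$. The strategy becomes a rule, and $(X_t,V_t)$ keeps its distribution.

The pair (mean cost, mean excess power) at time $t$ thus lies in the convex hull of the pairs of rules. By Carathéodory's theorem, it lies in a triangle whose vertices are such pairs. Lowering the cost coordinate to the boundary of the triangle gives a feasible mixture of two rules. So each step costs at least $J^*$. Conversely, a seed implements any mixture.

To remove the seed, give both rules conditional-mean decoders, so that each costs at most $c+2$. During the first $n=\lceil\log_2T\rceil$ steps, always transmit $Y=0$ and estimate $0$. This costs $n(c+2)$, and the signs provide $n$ fair bits known to all three decision makers.

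Use these bits to select the rule for the remaining steps. Round the mixing weight to a multiple of $2^{-n}$, in favor of the rule with smaller excess power. The rounding costs at most $T2^{-n}(c+2)\le c+2$. ∎

**Remark 2.** The past can thus serve to time share the power. For this reason we work with $\bar D$ and do not assume that memoryless strategies are optimal.

Define the Lagrangian of a rule by
$$L:=\mathbb E\big[cU+(X-\hat X)^2+\mu U(Y^2-P)\big].$$
By (1) and the conditioning above, a lower bound on $L$ for the rules that a strategy uses is a lower bound on its cost per step.

We will use the functions
$$G(j,a):=\int_0^\infty\big(j-(x-a)^2\big)_+e^{-x}dx,\qquad W(j):=2G(j,0),$$
$$F(j):=\mathbb E\min\{X^2,j\}=j-\tfrac12W(j)=2-2(1+\sqrt j)e^{-\sqrt j},$$
where $j\ge0$ in $W$ and $F$. The function $W$ is convex and increasing. Substituting $x=\sqrt j\,v$ shows that $W(j)/j^{3/2}$ is decreasing and at most $4/3$.

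Among intervals of a given length, the centered one has the largest Laplace probability. Integrating over level sets gives
$$G(j,a)+G(j,-a)\le W(j). \tag{3}$$

**Lemma 4.** *Consider a rule whose estimate upon silence is $\pm a$, where $a\ge0$. There is $l\ge0$ such that*
$$2L\ge2K-G(K,-a)-e^{-l}G(K_l,a-l),\qquad K_l:=K-\Lambda+e^l\tau(l). \tag{4}$$
*One may take $l=0$ if $a=0$, and $l\le a$ if $\Lambda\le K$.*

*Proof.* By reflection, let the estimate upon silence be $a$. Let $h_+$ and $-h_-$ be the decoders for the two signs. Put $\kappa=c-\mu P=K-\Lambda$. Then
$$2L\ge\int_0^\infty\min\{(x-a)^2,\kappa+\ell_{h_+}(x)\}e^{-x}dx+\int_0^\infty\min\{(x+a)^2,\kappa+\ell_{h_-}(x)\}e^{-x}dx.$$
Replacing $h_\pm$ by their positive parts cannot increase the right side. Neither can replacing a decoder with $\ell_h\equiv\infty$ by zero. So assume that $h_\pm\ge0$ and that $\ell_{h_\pm}$ are finite.

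*Positive side.* The function $\kappa+\ell_{h_+}(x)-(x-a)^2$ is concave. The subset of $[0,\infty)$ where it is nonnegative is therefore an interval $[l,r]$. Take $l=r=0$ if this set is empty. If $\kappa\ge0$, the interval contains $a$, so $l\le a$. By Lemma 2, the first integral is at least
$$K-\int_l^r\big(K_l-(x-a)^2\big)e^{-x}dx\ \ge\ K-e^{-l}G(K_l,a-l).$$

*Negative side.* The function $\kappa+\ell_{h_-}(x)-(x+a)^2$ is an infimum of affine functions with slopes $-2(a+\mathbb Eh_-(y+V))\le0$. Its interval therefore starts at zero. Since $K_0=K$, the same calculation bounds the second integral below by $K-G(K,-a)$.

When $a=0$, the slope argument also applies to $h_+$, and gives $l=0$. ∎

Let $\mathcal S$ be the class of strategies whose silent set, for every time, past and seed, is either symmetric about zero or an interval containing zero. This class includes all threshold strategies, symmetric or not. The encoder and decoder are unrestricted.

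**Theorem 2.** *For every noise distribution and every $c>0$, the optimal cost in $\mathcal S$ is $TF(c+d)$. The scheduler*
$$U_t=\mathbf 1\{|X_t|>\beta^*\},\qquad\beta^*=\sqrt{c+d},$$
*is optimal in $\mathcal S$, and $\beta^*$ is the unique optimal constant symmetric threshold. No seed is needed if $D(P)=d$.*

*Proof.* Fix a threshold $\beta$. Given a transmission, $|X|-\beta$ is a unit exponential variable independent of $S$. This use of the memoryless property comes from [1], and has an earlier counterpart in quantization [10].

Encode $|X|-\beta$ with a time-shared code of power at most $P$ and distortion arbitrarily close to $d$. Estimate $S(\beta+h(Y+V))$ after a transmission, and $0$ upon silence. The cost per step approaches
$$\int_0^\beta x^2e^{-x}dx+Ke^{-\beta}. \tag{5}$$
By the last claim of Lemma 2, expression (5) is also a lower bound on $L$ for this threshold. Its derivative is $(\beta^2-K)e^{-\beta}$. Hence its unique minimizer is $\sqrt K$, with value $F(K)$.

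It remains to show that $L\ge F(K)$ for the rules used in $\mathcal S$.

Case I. The silent set is symmetric. Then $a=0$ is the best estimate upon silence, and (4) with $l=0$ gives $L\ge F(K)$.

Case II. The silent set is an interval containing zero. By Lemma 2, each transmitted tail contributes at least $K$ times its probability. Hence $L\ge\mathbb E\min\{(X-a)^2,K\}$, which is at least $F(K)$ by (3). ∎

We now allow every scheduler.

**Theorem 3.** *Consider the problem of Section II-D, with an arbitrary noise distribution.*

1. *If*
$$c+d\ \ge\ \min\Big\{1.1,\ \frac3{(1+\gamma)^{2/3}},\ \frac{300}{1+\gamma}\Big\}, \tag{6}$$
*then $J^*=F(c+d)$, and the threshold $\sqrt{c+d}$ is optimal among all schedulers. In particular, this holds whenever $c$ alone is at least the right side of (6).*
2. *For every $c>0$,*
$$F(c+d)-\frac{3500}{(1+\gamma)^{3/2}}\le J^*\le F(c+d).$$

*Proof.* Theorem 2 gives $J^*\le F(K)$. For the lower bounds, fix a rule and write (4) as $2L\ge2K-H$, where
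$$H:=G(K,-a)+e^{-l}G(K_l,a-l).$$
To prove $L\ge F(K)$, it suffices to prove $H\le W(K)$.

*Step 1. If $\Lambda\le\min\{K,W(K)\}$, then $H\le W(K)$.*

By Lemma 4, we may take $b:=a-l\ge0$. Since $\tau\le\Lambda$, we have $K_l\le K+\Lambda(e^l-1)$. Therefore
$$e^{-l}G(K_l,b)\le e^{-l}G(K,b)+(1-e^{-l})\Lambda. \tag{7}$$
For $v\ge0$, put $j=(K-v^2)_+$ and
$$N(v):=G(K,-v)=e^v\int_v^\infty(K-x^2)_+e^{-x}dx.$$
Then $N'=N-j$ and $2N\le W(j)$. Since $W$ is convex and $0\le j\le K$,
$$N'+N\le W(j)-j\le\max\{0,W(K)-K\}\le W(K)-\Lambda.$$
Multiplying by $e^v$ and integrating from $b$ to $a$ gives
$$G(K,-a)\le e^{-l}G(K,-b)+(1-e^{-l})(W(K)-\Lambda).$$
Adding (7) and applying (3) completes the step.

*Step 2. If $\gamma\ge1$ and $K'=\max\{K,300/(1+\gamma)\}$, then $H\le W(K')$.*

Put $\rho=e^{l/3}$ and $b=(a-l)_+$. Lemma 3 gives $K_l\le K'\rho^2$. Also, $G(j,\cdot)$ is nondecreasing on $(-\infty,0]$. Rescaling $x$ by $\rho$, we obtain
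$$e^{-l}G(K_l,a-l)\le\rho^{-3}G(K'\rho^2,b)=\int_0^\infty\big(K'-(x-b/\rho)^2\big)_+e^{-\rho x}dx\le G(K',b/\rho).$$
Since $0\le b/\rho\le a$, we also have $G(K,-a)\le G(K',-b/\rho)$. Now apply (3).

*Step 3. Conclusion.* Direct evaluation gives $1.07<W(1.1)<1.08$. If $K\ge1.1$, Step 1 applies because $\Lambda\le1$.

Suppose that $K<1.1$ and that (6) holds. Then $\gamma>1$. If $K\ge3(1+\gamma)^{-2/3}$, the properties of $W$ and Lemma 3 give
$$K\ge W(K)\ge0.92K^{3/2}\ge\frac4{1+\gamma}\ge\Lambda,$$
so Step 1 applies again. If $K\ge300/(1+\gamma)$, Step 2 applies with $K'=K$. This proves part 1.

Part 2 is trivial for $\gamma<1$, because $F\le2$. It follows from part 1 when $K'=K$. Otherwise, Step 2 gives
$$L\ge K-\tfrac12W(K')\ge F(K)-\tfrac23\Big(\frac{300}{1+\gamma}\Big)^{3/2}.\qquad\blacksquare$$

**Remark 3.** In the gamma model of [1], Lemma 1 gives $d\le D(P)<m$. Since $F$ is strictly increasing, the strategy of [1], whose cost is $TF(c+m)$, is suboptimal for every $k$ and $c$. A memoryless threshold strategy without a seed already does better. Theorem 4 of [1] remains correct as a statement about the affine code used there.

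We finally show that both orders in Theorem 3 are sharp. Let $V$ be uniform on $[-\frac12,\frac12]$, so that $\gamma=12P$, and fix $\eta=10^{-3}$. The next lemma uses dithering [11] and the entropy argument of Gish and Pierce [12].

**Lemma 5.** *For this noise and all sufficiently large $p$, we have $\bar D(p)\ge0.036/p$. Moreover, there is a seeded code for $\xi$ with the following properties.*

1. *Its mean power is at most $p+\frac1{12}$, and its mean distortion is at most $d_p:=\bar D(p)+p^{-2}$.*
2. *Given the seed, its inputs lie in a translate of $\mathbb Z$ and are recovered without error.*
3. *With probability at least $\eta/3$ over the seed, this translate contains a point $y$ with $y^2\le(1-\eta/2)p$ that is used with conditional probability less than $q:=2(1-\eta)\sqrt{d_p}$.*

*Proof.* Take a mixture of two codes with power at most $p$ and distortion at most $d_p$. Add to the seed an independent variable $Z$, uniform on $[0,1)$. Send the point $Y'$ of $Z+\mathbb Z$ nearest to $g(\xi)$.

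The difference $Y'-g(\xi)$ is uniform on $[-\frac12,\frac12]$ and independent of $\xi$ and of the code selected. The decoder recovers $Y'$ almost surely and applies $h$. This gives properties 1 and 2.

For almost every seed, the probability of the input $y$ equals the density of $g(\xi)+V$ at $y$. Averaging over the seed and using the Gaussian maximum-entropy bound gives
$$H(Y'\mid\text{seed})\le\tfrac12\log\big(2\pi e(p+\tfrac1{12})\big). \tag{8}$$

For each seed, replace the quantization cells by intervals of the same probabilities, ordered as their reproduction values. The monotone coupling minimizes squared error, so the distortion does not increase. Let $\Delta$ and $Q$ be the length and the conditional probability of the cell containing $\xi$.

Within a cell, $\xi$ has variance
$$v(\Delta)=1-\frac{(\Delta/2)^2}{\sinh^2(\Delta/2)}.$$
This function is increasing and is asymptotic to $\Delta^2/12$ at zero. Fix $\Delta_0\in(0,1)$ with $v(\Delta)\ge(1-\eta)\Delta^2/12$ on $(0,\Delta_0]$, and put $\Delta'=\min\{\Delta,\Delta_0\}$. Then
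$$d_p\ge(1-\eta)\,\mathbb E\Delta'^2/12. \tag{9}$$
Also, $\mathbb P(\Delta>\Delta_0)\le d_p/v(\Delta_0)\to0$ as $p\to\infty$.

The differential entropy of $\xi$ within a cell is at most $\min\{\log\Delta,1\}$. Its mean equals $1-H(Y'\mid\text{seed})$. By (8),
$$\mathbb E\log\Delta'\ge1-\tfrac12\log(2\pi ep)-o(1).$$
Jensen's inequality and (9) give $pd_p\ge(1-\eta-o(1))\,e/(24\pi)$. Since $(1-\eta)e/(24\pi)>0.03601$, the bound on $\bar D$ follows.

Call a point of the translate *light* if it lies in $[-\sqrt p,\sqrt p]$ and has conditional probability less than $q$. The expected number of points of the translate in this interval is $2\sqrt p$.

Suppose that the expected number of light points is at most $2\eta\sqrt p$. Then
$$\mathbb P(Q\ge q)\ge2(1-\eta)\sqrt p\,q=4(1-\eta)^2\sqrt{pd_p}\ge0.755.$$
Every cell satisfies $Qe^\xi\le e^\Delta-1$. Since $q\to0$, on the event $\{Q\ge q\}$ we have, uniformly,
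$$\Delta'\ge(1-o(1))\,q\,e^{\min\{\xi,2\}}.$$
Among events of probability at least $0.755$, the integral of $e^{2\min\{\xi,2\}}$ is smallest on $\{\xi\le-\log0.245\}$. There it equals $0.755/0.245>3.08$. Hence (9) yields
$$d_p\ge(1-o(1))(1-\eta)^3\,\frac{3.08}{3}\,d_p.$$
This is impossible for large $p$, since $(1-\eta)^3\cdot3.08/3>1.02$.

Thus more than $2\eta\sqrt p$ points are light in expectation. The range $(1-\eta/2)\sqrt p<|y|\le\sqrt p$ contains $\eta\sqrt p$ points in expectation. So the number of light points with $|y|\le(1-\eta/2)\sqrt p$ has mean greater than $\eta\sqrt p$. This number never exceeds $3\sqrt p$, and property 3 follows. ∎

**Theorem 4.** *There are absolute constants $\varepsilon,\gamma_0>0$ such that, for uniform noise with $\gamma\ge\gamma_0$ and $0<c\le\varepsilon/\gamma$,*
$$J^*\le F(c+d)-\varepsilon\gamma^{-3/2}.$$
*In this range, for all sufficiently large $T$, some strategy without a seed is strictly better than every strategy in $\mathcal S$.*

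*Proof.* Scale and center the noise as above. Let $\delta=\eta^3/200$, $p=P+\delta\sqrt P$ and $\beta=\sqrt K$. Assume that $c\le\delta/(1000P)$ and that $P$ is large.

Lemma 5 and the affine bound give $0.036/P\le d\le1/(12P)$. Hence $1/(6\sqrt P)\le\beta\le1/\sqrt P$. By convexity,
$$d-\bar D(p)\ge\frac{p-P}{3P}\big(d-\bar D(4P)\big)\ge\frac{\delta}{3P^{3/2}}\Big(0.036-\frac1{48}\Big).$$
Therefore
$$d-d_p\ge\delta P^{-3/2}/250. \tag{10}$$

*A design that uses slightly too much power.* Stay silent on $(0,2\beta]$, with estimate $\beta$. This interval has probability $p_0=(1-e^{-2\beta})/2$. Encode $X-2\beta$ when $X>2\beta$, and $-X$ when $X<0$, using the code of Lemma 5.

The mean excess power is at most $\delta\sqrt P+\frac1{12}$. The cost is at most
$$K-\frac12\int_0^{2\beta}\big(K-(x-\beta)^2\big)e^{-x}dx-(1-p_0)(d-d_p).$$
The first two terms are at most $K-\frac23\beta^3e^{-2\beta}$, while $F(K)\ge K-\frac23\beta^3$. Hence the cost is at most
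$$F(K)+\tfrac43\beta^4-(1-p_0)(d-d_p). \tag{11}$$

*Recovering the power.* Whenever the seed provides a point as in property 3, let $y$ be the smallest such point. Let $C$ be the set of $x>2\beta$ that are encoded as $y$. Its probability is $p_1\le(1-\eta)\sqrt{d_p}\le(1-\eta)\beta$.

Now stay silent on $C$, transmit $y$ on $(0,2\beta]$, and exchange the two corresponding estimates. Both sets are positive and the inputs are recovered exactly, so the distortion is unchanged. The communication cost increases by at most $c\beta\le\delta P^{-3/2}/1000$.

The excess power decreases by $(p_0-p_1)(P-y^2)$. For large $P$, we have $p_0-p_1\ge\eta\beta/2$ and $P-y^2\ge\eta P/3$. The mean decrease is therefore at least
$$\frac\eta3\cdot\frac{\eta\beta}2\cdot\frac{\eta P}3\ge\frac{\eta^3\sqrt P}{108}>\delta\sqrt P+\frac1{12}.$$
So the new design satisfies (1). By (10) and (11), its cost is at most $F(K)-\delta P^{-3/2}/500$ for large $P$.

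Since $\gamma=12P$, we may take $\varepsilon=\delta/100$. The last claim follows from Theorems 1 and 2. ∎

## V. Conclusions

For a Laplace source, we have reduced scheduling with unrestricted coding to a single number, the distortion $d$ of the best time-shared zero-delay code for an exponential variable. With shared randomness, the threshold $\sqrt{c+d}$ is optimal in $\mathcal S$ for all parameters, and it is globally optimal under (6). For uniform noise and small $c$, it can be better to use silence in place of a rarely used low-power channel input.

We have not found a closed form for $d$, even for gamma noise, and the constants in Theorems 3 and 4 are far apart. Whether thresholds are globally optimal for every $c>0$ under Gaussian or gamma noise remains open.
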